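\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Short Proof of the Local Error Bound for Maximal Coding Rate Reduction via Hadamard's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Although the regularized maximal coding rate reduction (MCR$^2$) objective is non-concave, Wang, Chen, Liu, and Jiang recently showed that, near its local maximizers, the distance to them is at most a constant times the gradient norm. In this work, we give a short and self-contained proof of this error bound that never computes the gradient. Hadamard's determinant inequality and one polar decomposition give quadratic growth, and Taylor's theorem turns quadratic growth into the error bound. The proof also determines the set of local maximizers, works for every positive regularization parameter, and yields local linear convergence of first-order methods. Finally, we show that the published formula for this set must be corrected at the endpoint of the parameter range considered earlier.
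\end{abstract}

\section{Introduction}\label{sec:intro}

In representation learning, maximal coding rate reduction (MCR$^2$) \cite{ma2007,yu2020} seeks features that occupy a large volume as a whole and a small volume within each class. It is used both as a training loss and as a recipe for deriving network architectures \cite{chan2022}. Wang et al.\ \cite{wang2024} described the local maximizers of the regularized objective. More recently, Wang, Chen, Liu, and Jiang \cite[Theorem 1]{wang2026} proved an error bound around these maximizers and deduced that first-order methods converge to them linearly.

Their proof, the only one known to us, extracts the geometry of a point from the formula for the gradient. It bounds the small singular values, truncates them, and follows the truncation through the matrix inverses in the gradient. It then estimates the blocks of a residual matrix, orthogonalizes the class subspaces by induction, and ends with a covering argument. This takes seven lemmas and two propositions, in addition to the description of the maximizers in \cite{wang2024}. It is natural to ask whether the error bound has a more direct explanation.

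\subsection{Main Contributions}

We show that it has one, which appears when function values are estimated instead of gradients.

\begin{itemize}[leftmargin=*]
\item We derive the error bound (Theorem~\ref{thm:EB}) from a single inequality. After a rotation within each class, the objective is at most a sum of scalar functions of the column norms, minus a multiple of the squared inner products between columns; see \eqref{eq:key}. A wrong norm and a nonzero inner product therefore both have a quadratic cost.

\item We use no earlier result on MCR$^2$. Rotating two columns in a plane identifies all local maximizers, for every positive regularization parameter. The proof also gives the Polyak--\L ojasiewicz (P\L) inequality, from which linear convergence follows in the usual way (Theorem~\ref{thm:rate}).
\end{itemize}

\subsection{Related Works}

\paragraph{Optimization geometry of MCR$^2$.}
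The objective is bounded above by a sum of classwise terms, with equality for mutually orthogonal classes. This is due to Yu et al.\ \cite[Lemma A.5]{yu2020}; see also \cite[Lemma 10]{chan2022} and \cite[Lemma 1]{wang2024}. Our inequality \eqref{eq:key} is this bound with a quadratic remainder. The scalar calculation in Lemma~\ref{lem:scalar} is essentially that of \cite{wang2024} and \cite[Lemma 7]{wang2026}. From \cite{wang2026} we also keep the idea of building a comparison point from classwise singular vectors and polar factors, although we orthogonalize all classes at once. The columnwise bound on the class terms that we use in Step 4 appears in Baek et al.\ \cite[Proposition 3.1]{baek2022}, where it serves to speed up training.

\paragraph{Error bounds and quadratic growth.}
Error bounds \cite{luo1993} and the P\L\ inequality \cite{polyak1963,karimi2016} are standard routes to linear convergence. Rebjock and Boumal \cite{rebjock} proved that, around local optima of $C^2$ functions, both are equivalent to quadratic growth. In \cite{wang2026}, quadratic growth is a consequence of the error bound. We go in the opposite direction, which is \cite[Proposition 2.8]{rebjock}, and include the short Taylor argument. Refinements of Hadamard's inequality are well studied (see, e.g., \cite{lin2020}), and our estimate for the polar factor is standard \cite[Chapter 8]{higham2008}. We claim no novelty for these tools.

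\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\dist$ is measured in the Frobenius norm $\|\cdot\|_F$. The set $\mathcal O^{m\times n}$ consists of the $m\times n$ matrices with orthonormal columns. Sums over $i\ne j$ run over ordered pairs. Besides the singular value decomposition (SVD) and the identity $\det(\bm I+\bm A\bm A^T)=\det(\bm I+\bm A^T\bm A)$, we use two textbook facts \cite[Section 7.3]{horn2012}. \emph{Weyl's inequality} says that the $i$-th largest singular values of $\bm A$ and $\bm B$ differ by at most $\|\bm A-\bm B\|$. The \emph{polar decomposition} writes any $\bm Y\in\R^{m\times n}$ with $n\le m$ as $\bm U\bm P$, where $\bm U\in\mathcal O^{m\times n}$ and $\bm P=(\bm Y^T\bm Y)^{1/2}$.

\section{Main Results}\label{sec:main}

\subsection{Problem Setup}

There are $K\ge2$ classes of sizes $N_1,\dots,N_K\ge1$, with total size $N$ and largest size $N_{\max}$. The feature matrix is
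\[
\bm Z=[\bm Z_1\ \cdots\ \bm Z_K]=[\bm z_1\ \cdots\ \bm z_N]\in\R^{d\times N},\qquad \bm Z_k\in\R^{d\times N_k},
\]
and $k(i)$ denotes the class of column $i$. Given $\epsilon,\lambda>0$, put $\alpha:=d/(N\epsilon^2)$ and $\alpha_k:=d/(N_k\epsilon^2)$. The regularized MCR$^2$ problem is
\begin{equation}\label{eq:MCR}
\max_{\bm Z}\ F(\bm Z):=\frac12\log\det(\bm I+\alpha\bm Z\bm Z^T)-\sum_{k=1}^K\frac{N_k}{2N}\log\det(\bm I+\alpha_k\bm Z_k\bm Z_k^T)-\frac\lambda2\|\bm Z\|_F^2 .
\end{equation}
To describe its local maximizers, let
\[
\nu_k:=\sqrt{N/N_k},\qquad \lambda_k:=\alpha\,\frac{\nu_k-1}{\nu_k+1},\qquad \eta_k:=\alpha_k-\alpha-\lambda(\nu_k^2+1),
\]
and, when $\lambda\le\lambda_k$,
\[
\sigma_k^*:=\left(\frac{\eta_k+\sqrt{\eta_k^2-4\lambda^2\nu_k^2}}{2\lambda\alpha_k}\right)^{1/2}.
\]
The standing assumption of \cite{wang2024,wang2026} is $\lambda\le\lambda_{\min}:=\min_k\lambda_k$. We do not need it.

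A \emph{rank vector} is an integer vector $\bm r$ with $0\le r_k\le N_k$ and $|\bm r|:=\sum_k r_k\le d$. We call it \emph{admissible} if $r_k=0$ whenever $\lambda\ge\lambda_k$. If $\sigma_k^*$ is defined for every $k$ with $r_k>0$, we set
\[
\cZ_{\bm r}:=\left\{\bm Z:\ \bm Z_k=\sigma_k^*\bm U_k\bm V_k^T,\ \ [\bm U_1\ \cdots\ \bm U_K]\in\mathcal O^{d\times|\bm r|},\ \ \bm V_k\in\mathcal O^{N_k\times r_k}\right\},
\]
where $r_k=0$ means $\bm Z_k=\bm 0$. These sets are nonempty, compact, and finite in number.

\subsection{Main Theorems}

Our main result is the following error bound, which is proved in Section~\ref{subsec:EB}.

\begin{theorem}\label{thm:EB}
Let $\epsilon,\lambda>0$, and let $\cZ$ be the set of all local maximizers of Problem \eqref{eq:MCR}. There exist $\delta,\kappa>0$ such that
\begin{equation}\label{eq:EB}
\dist(\bm Z,\cZ)\le\kappa\|\nabla F(\bm Z)\|_F\qquad\text{whenever }\dist(\bm Z,\cZ)\le\delta .
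\end{equation}
Moreover, $\cZ$ is the union of the sets $\cZ_{\bm r}$ with $\bm r$ admissible, and \eqref{eq:EB} remains true when $\cZ$ is replaced by the union of any nonempty family of these sets.
\end{theorem}

We compare this statement with \cite[Theorem 1]{wang2026}.

\begin{itemize}[leftmargin=*]
\item That theorem asserts \eqref{eq:EB} for $\lambda\le\lambda_{\min}$. Following \cite{wang2024}, it identifies the set of all local maximizers with
\begin{equation}\label{eq:Zprime}
\cZ':=\bigcup\big\{\cZ_{\bm r}:\ \bm r\text{ is a rank vector with } r_k<\min\{N_k,d\}\text{ for all }k\big\}.
\end{equation}
If $\lambda<\lambda_{\min}$, every rank vector is admissible. Theorem~\ref{thm:EB} then gives the error bound both for $\cZ'$ and for $\cZ$, which also allows $r_k=\min\{N_k,d\}$.

\item If $\lambda=\lambda_{\min}$, Theorem~\ref{thm:EB} still gives the error bound for the set of all local maximizers. It covers $\cZ'$ too if $\min\{N_{\max},d\}=1$, because then $\cZ'=\{\bm0\}$. Otherwise $\cZ'$ contains points that are not local maximizers, and the inequality for $\cZ'$ is false (Proposition~\ref{prop:endpoint}). Thus Theorem~\ref{thm:EB} contains \cite[Theorem 1]{wang2026} in full for the set of local maximizers, and for the formula \eqref{eq:Zprime} in every case where it is true.

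\item Our $\kappa$ is explicit; see \eqref{eq:QG}. It depends only on $\alpha$, $\lambda$, and the values $\alpha_k$. It does not carry the factor $3^{K-2}$ that the induction over classes produces in \cite[Proposition 2]{wang2026}.
\end{itemize}

The same proof recovers the convergence result \cite[Theorem 2]{wang2026}.

\begin{theorem}\label{thm:rate}
There is a neighborhood $\mathcal U$ of $\cZ$ with the following property. Suppose that $\mu_1,\mu_2>0$ and that a sequence $\{\bm Z^t\}$ satisfies, for all $t$,
\begin{equation}\label{eq:alg}
F(\bm Z^{t+1})-F(\bm Z^t)\ge\mu_1\|\bm Z^{t+1}-\bm Z^t\|_F^2,\qquad \|\nabla F(\bm Z^t)\|_F\le\mu_2\|\bm Z^{t+1}-\bm Z^t\|_F .
\end{equation}
If $\bm Z^{t_0}\in\mathcal U$ for a sufficiently large $t_0$, then $\bm Z^t$ converges to some $\bm Z^*\in\cZ$. For $t\ge t_0$, the gaps $e_t:=F(\bm Z^*)-F(\bm Z^t)$ satisfy
\[
0\le e_{t+1}\le w^2e_t,\qquad \|\bm Z^t-\bm Z^*\|_F\le\sqrt{\frac{e_{t_0}}{\mu_1}}\,\frac{w^{t-t_0}}{1-w},\qquad w:=\Big(1+\frac{\mu_1}{\kappa\mu_2^2}\Big)^{-1/2},
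\]
where $\kappa$ is given by \eqref{eq:QG}.
\end{theorem}

The rate in \cite{wang2026} has $2\kappa L_F^2(\kappa^2\mu_2^2+1)$ in place of $\kappa\mu_2^2$, where $L_F$ is a Lipschitz constant of $\nabla F$. Since \eqref{eq:EB} forces $\kappa L_F\ge1$, the factor $w$ above is no larger for the same $\kappa$.

\section{Proofs of Main Results}\label{sec:proof}

In this section, we first record two elementary lemmas. We then give complete proofs of both theorems.

\subsection{Preliminary Results}

The first lemma is Hadamard's inequality with a remainder.

\begin{lemma}\label{lem:had}
If $\bm A$ is symmetric positive definite with diagonal part $\bm D$, then
\[
\log\det\bm A\le\log\det\bm D-\frac{\|\bm A-\bm D\|_F^2}{2\|\bm A\|^2}.
\]
\end{lemma}

\begin{proof}
Let $\bm E:=\bm A-\bm D$ and $\bm A_t:=\bm D+t\bm E$, so that $\bm 0\prec\bm A_t\preceq\|\bm A\|\bm I$ for $t\in[0,1]$. The function $h(t):=\log\det\bm A_t$ has $h'(0)=\mathrm{tr}(\bm D^{-1}\bm E)=0$ and $h''(t)=-\|\bm A_t^{-1/2}\bm E\bm A_t^{-1/2}\|_F^2\le-\|\bm E\|_F^2/\|\bm A\|^2$. Integrate twice.
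\end{proof}

The second lemma concerns the value of $F$ at a matrix whose only nonzero column lies in class $k$ and has norm $x$, namely
\[
f_k(x):=\frac12\log(1+\alpha x^2)-\psi_k(x^2)-\frac\lambda2x^2,\qquad\text{where }\ \psi_k(t):=\frac{N_k}{2N}\log(1+\alpha_kt).
\]

\begin{lemma}\label{lem:scalar}
The local maximizers of $f_k$ on $[0,\infty)$ are $0$ and, if $\lambda<\lambda_k$, also $\sigma_k^*$. At each of them, $f_k'=0$ and $f_k''<0$.
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq:fprime}
f_k'(x)=\frac{-\alpha x\,q_k(x^2)}{(1+\alpha x^2)(1+\alpha_kx^2)},\qquad q_k(t):=\lambda\alpha_kt^2-\eta_kt+\frac\lambda\alpha .
\end{equation}
Hence $f_k'(0)=0$ and $f_k''(0)=-\lambda$. The quadratic $q_k$ has two distinct positive roots exactly when $\eta_k-2\lambda\nu_k=(\nu_k+1)^2(\lambda_k-\lambda)$ is positive. In that case $f_k'$ has signs $-,+,-$ on $(0,\infty)$, and its second sign change is at the simple zero $\sigma_k^*$. Otherwise $q_k\ge0$ on $[0,\infty)$, and $f_k$ is strictly decreasing there.
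\end{proof}

\subsection{Proof of the Error Bound}\label{subsec:EB}

Steps 1--3 prove the error bound for the sets $\cZ_{\bm r}$ and their unions. Step 4 shows that these sets contain all local maximizers; it replaces the appeal to \cite{wang2024} made in \cite{wang2026}.

\paragraph{Step 1: Reduction to columns.}
Replacing each $\bm Z_k$ by $\bm Z_k\bm Q_k$, with $\bm Q_k$ orthogonal, is an isometry that preserves $F$ and every $\cZ_{\bm r}$. By the SVD, we may therefore assume that $\bm Z$ is \emph{aligned}, meaning that the columns within each class are orthogonal. The column norms of $\bm Z_k$ are then its singular values, padded with zeros, and each $\bm Z_k^T\bm Z_k$ is diagonal. Lemma~\ref{lem:had} with $\bm A=\bm I+\alpha\bm Z^T\bm Z$ gives, for aligned $\bm Z$,
\begin{equation}\label{eq:key}
F(\bm Z)\le\sum_{i=1}^Nf_{k(i)}(\|\bm z_i\|)-\frac{\alpha^2}{4(1+\alpha\|\bm Z\|^2)^2}\sum_{i\ne j}\langle\bm z_i,\bm z_j\rangle^2 .
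\end{equation}
Equality holds if all columns are orthogonal. In particular, $F$ equals the constant $F_{\bm r}:=\sum_{k:\,r_k>0}r_kf_k(\sigma_k^*)$ on $\cZ_{\bm r}$.

\paragraph{Step 2: Quadratic growth.}
Let $\underline\sigma$ and $\overline\sigma$ be the smallest and largest $\sigma_k^*$ with $\lambda<\lambda_k$; take both to be $1$ if there is no such $k$. Let $4c_1>0$ be the smallest value of $|f_k''(s)|$ over all $k$ and all local maximizers $s\ge0$ of $f_k$. By Lemma~\ref{lem:scalar}, there is $\delta\in(0,\underline\sigma/2]$ such that $f_k(s)-f_k(x)\ge c_1(x-s)^2$ for all these $k,s$ and all $|x-s|\le\delta$.

Let $\bm r$ be admissible and $\dist(\bm Z,\cZ_{\bm r})\le\delta$. We may assume that $\bm Z$ is aligned, with the norms $x_i:=\|\bm z_i\|$ nonincreasing within each class. Put $s_i:=\sigma_k^*$ for the first $r_k$ columns of class $k$, and $s_i:=0$ for the others. Weyl's inequality gives $|x_i-s_i|\le\delta$ and $\|\bm Z\|\le2\overline\sigma$. With $c_2:=\alpha^2/(2+8\alpha\overline\sigma^2)^2$, inequality \eqref{eq:key} yields
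\begin{equation}\label{eq:gap}
F_{\bm r}-F(\bm Z)\ge c_1\sum_i(x_i-s_i)^2+c_2\sum_{i\ne j}\langle\bm z_i,\bm z_j\rangle^2 .
\end{equation}

The same two sums bound the distance to $\cZ_{\bm r}$. The set $J:=\{i:s_i>0\}$ has $|\bm r|\le d$ elements, and $x_i\ge\underline\sigma/2$ on $J$. Let $\bm Y$ have the unit columns $\bm y_i:=\bm z_i/x_i$, $i\in J$, and let $\bm Y=\bm U\bm P$ be its polar decomposition (all three matrices are empty if $J$ is). Since $|p-1|\le|p^2-1|$ for each eigenvalue $p\ge0$ of $\bm P$,
\[
\|\bm Y-\bm U\|_F^2=\|\bm P-\bm I\|_F^2\le\|\bm Y^T\bm Y-\bm I\|_F^2\le\frac{16}{\underline\sigma^4}\sum_{i\ne j}\langle\bm z_i,\bm z_j\rangle^2 .
\]
Write $\bm u_i$, $i\in J$, for the columns of $\bm U$. The matrix with columns $s_i\bm u_i$ for $i\in J$ and $\bm0$ for $i\notin J$ lies in $\cZ_{\bm r}$. As $\|x_i\bm y_i-s_i\bm u_i\|^2=(x_i-s_i)^2+x_is_i\|\bm y_i-\bm u_i\|^2$ and $x_is_i\le2\overline\sigma^2$, we obtain
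\[
\dist^2(\bm Z,\cZ_{\bm r})\le\sum_i(x_i-s_i)^2+c_3\sum_{i\ne j}\langle\bm z_i,\bm z_j\rangle^2,\qquad c_3:=32\,\overline\sigma^2/\underline\sigma^4 .
\]
Comparison with \eqref{eq:gap} gives
\begin{equation}\label{eq:QG}
\dist^2(\bm Z,\cZ_{\bm r})\le\kappa\big(F_{\bm r}-F(\bm Z)\big),\qquad\kappa:=\max\{1/c_1,\ c_3/c_2\}.
\end{equation}
In particular, every point of $\cZ_{\bm r}$ is a local maximizer.

\paragraph{Step 3: From quadratic growth to the error bound.}
Let $M>0$ bound the third derivatives of the smooth function $F$, in directions of unit Frobenius norm, on the compact convex set $\{\|\bm Z\|\le2\overline\sigma\}$. Decrease $\delta$ so that $M\delta\le1/\kappa$. Suppose that $\rho:=\dist(\bm Z,\cZ_{\bm r})\in(0,\delta]$ is attained at $\bm Z^*\in\cZ_{\bm r}$, and let
\[
g(t):=F_{\bm r}-F\big(\bm Z^*+t(\bm Z-\bm Z^*)/\rho\big).
\]
Since $\bm Z^*$ is a local maximizer, $g(0)=g'(0)=0$. By Taylor's theorem, both $\rho g'(\rho)$ and $2g(\rho)$ lie within $M\rho^3/2$ of $g''(0)\rho^2$. By \eqref{eq:QG}, $M\rho^3\le\rho^2/\kappa\le g(\rho)$. Therefore
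\[
\rho^2/\kappa\le g(\rho)\le2g(\rho)-M\rho^3\le\rho g'(\rho)\le\rho\|\nabla F(\bm Z)\|_F .
\]
The case $\rho=0$ being trivial, we conclude that $\dist(\bm Z,\cZ_{\bm r})\le\delta$ implies
\begin{equation}\label{eq:EBPL}
\dist(\bm Z,\cZ_{\bm r})\le\kappa\|\nabla F(\bm Z)\|_F\qquad\text{and}\qquad F_{\bm r}-F(\bm Z)\le\kappa\|\nabla F(\bm Z)\|_F^2 .
\end{equation}
The constants do not depend on $\bm r$, and the distance to a finite union is the distance to one of its members. Hence the error bound holds for every nonempty union of sets $\cZ_{\bm r}$ with $\bm r$ admissible.

\paragraph{Step 4: There are no other local maximizers.}
Let $\bm Z$ be a local maximizer, which we may take to be aligned. Suppose that $\langle\bm z_i,\bm z_j\rangle\ne0$ for some $i\ne j$. Form $\bm Z(\theta)$ by replacing $\bm z_i$ and $\bm z_j$ with $\bm z_i\cos\theta+\bm z_j\sin\theta$ and $\bm z_j\cos\theta-\bm z_i\sin\theta$. Their squared norms become $\|\bm z_i\|^2+\tau(\theta)$ and $\|\bm z_j\|^2-\tau(\theta)$, where $\tau(0)=0$ and $\tau'(0)=2\langle\bm z_i,\bm z_j\rangle\ne0$.

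This rotation preserves $\bm Z\bm Z^T$, so only the class terms of \eqref{eq:MCR} change. By Lemma~\ref{lem:had}, the term subtracted for class $k$ is at most $\sum_{l:\,k(l)=k}\psi_k(\|\bm z_l(\theta)\|^2)$, with equality at $\theta=0$. Thus
\[
F(\bm Z(\theta))-F(\bm Z)\ge\phi(0)-\phi(\tau(\theta)),\qquad\phi(\tau):=\psi_{k(i)}(\|\bm z_i\|^2+\tau)+\psi_{k(j)}(\|\bm z_j\|^2-\tau).
\]
The left side is nonpositive for small $\theta$, and $\tau'(0)\neq0$, so $0$ is an interior local minimizer of $\phi$. This is impossible, because $\phi$ is strictly concave.

Hence all columns of $\bm Z$ are orthogonal, and at most $d$ of them are nonzero. Rescaling a column preserves orthogonality, and with it the equality $F(\bm Z)=\sum_if_{k(i)}(\|\bm z_i\|)$. Each nonzero $\|\bm z_i\|$ is therefore a local maximizer of $f_{k(i)}$. By Lemma~\ref{lem:scalar}, it equals $\sigma_{k(i)}^*$, and $\lambda<\lambda_{k(i)}$. So $\bm Z\in\cZ_{\bm r}$ for an admissible $\bm r$. This proves Theorem~\ref{thm:EB}.\qed

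\subsection{Proof of the Convergence Rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
This is the standard P\L\ argument \cite{polyak1963,karimi2016}. Let $\mathcal U$ be the union, over admissible $\bm r$, of the open sets
\[
\mathcal U_{\bm r}:=\big\{\bm Z:\ \dist(\bm Z,\cZ_{\bm r})<\delta/2,\ \ F_{\bm r}-F(\bm Z)<\delta^2/(4\kappa)\big\}.
\]
The quadratic regularizer makes $F$ bounded above, so \eqref{eq:alg} implies $\Delta_t:=\|\bm Z^{t+1}-\bm Z^t\|_F\to0$. Let $t_0$ be so large that $\Delta_t\le\delta/2$ for all $t\ge t_0$, and suppose that $\bm Z^{t_0}\in\mathcal U_{\bm r}$. If $t\ge t_0$ and $\bm Z^t\in\mathcal U_{\bm r}$, then $\bm Z^{t+1}$ is within $\delta$ of $\cZ_{\bm r}$ and $F(\bm Z^{t+1})\ge F(\bm Z^t)$, so \eqref{eq:QG} gives $\bm Z^{t+1}\in\mathcal U_{\bm r}$. The sequence thus stays in $\mathcal U_{\bm r}$.

For $t\ge t_0$, put $e_t:=F_{\bm r}-F(\bm Z^t)\ge0$. By \eqref{eq:alg} and \eqref{eq:EBPL},
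\[
e_t-e_{t+1}\ge\mu_1\Delta_t^2\ge\frac{\mu_1}{\kappa\mu_2^2}\,e_t\ge\frac{\mu_1}{\kappa\mu_2^2}\,e_{t+1}.
\]
Hence $e_{t+1}\le w^2e_t$ and $\Delta_t\le\sqrt{e_{t_0}/\mu_1}\,w^{t-t_0}$. Summing the steps gives a limit $\bm Z^*$ and the stated bound on $\|\bm Z^t-\bm Z^*\|_F$. By \eqref{eq:QG}, $\bm Z^*\in\cZ_{\bm r}$, so $F(\bm Z^*)=F_{\bm r}$.
\end{proof}

\section{Conclusions}

In this work, we derived the local error bound for the regularized MCR$^2$ problem from the remainder in Hadamard's inequality. The same argument gives quadratic growth, the P\L\ inequality, and the set of local maximizers for every $\lambda>0$. One direction for further work is the constrained problem of \cite{yu2020}. Constraints on the norms $\|\bm Z_k\|_F$ are preserved by alignment, so \eqref{eq:key} remains available, but they couple the column norms and the scalar analysis would have to change.

\appendix

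\section{Auxiliary Results}

The following proposition is not used in the proofs above. It shows why, at $\lambda=\lambda_{\min}$, the error bound must be stated for the set of local maximizers rather than for the formula \eqref{eq:Zprime}.

\begin{proposition}\label{prop:endpoint}
Suppose that $\lambda=\lambda_{\min}$ and $\min\{N_{\max},d\}\ge2$. Then $\cZ'$ contains a point that is not a local maximizer, and \eqref{eq:EB} with $\cZ'$ in place of $\cZ$ fails for all $\delta,\kappa>0$.
\end{proposition}

\begin{proof}
Choose $k$ with $N_k=N_{\max}$, so that $\lambda=\lambda_k$. Let $\bm E\in\R^{d\times N}$ have one entry equal to $1$, in a column of class $k$, and all other entries zero. Then $\sigma_k^*\bm E\in\cZ'$. This point is not a local maximizer, because $F(x\bm E)=f_k(x)$ is strictly decreasing for $x\ge0$.

Changing the sign of a row or a column preserves $F$. If that row or column of $\bm E$ is zero, the sign change fixes $x\bm E$, and hence fixes $\nabla F(x\bm E)$. It follows that $\nabla F(x\bm E)=f_k'(x)\bm E$. Since $(\sigma_k^*)^2$ is a double root of $q_k$, equation \eqref{eq:fprime} gives
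\[
\|\nabla F(x\bm E)\|_F=O\big((x-\sigma_k^*)^2\big)\qquad\text{as }x\downarrow\sigma_k^*.
\]
On the other hand, every $\bm Z\in\cZ'$ has $\|\bm Z_k\|\le\sigma_k^*$, so $\dist(x\bm E,\cZ')=x-\sigma_k^*$ for $x>\sigma_k^*$. Letting $x\downarrow\sigma_k^*$ proves the claim.
\end{proof}

For example, $K=4$, $N_k=d=2$, and $\epsilon=1/2$ give $\lambda_{\min}=1/3$, and at this value
\[
f_k'(x)=-\frac{x(2x^2-1)^2}{3(1+x^2)(1+4x^2)}.
\]
In the proof in \cite{wang2026}, the endpoint is where the constants $\delta_1$ and $\kappa_3$ of Lemma 7 vanish. Degenerate regularization parameters are also known to obstruct an error bound for the critical points of deep linear networks \cite[Section 2.2]{chen2025}.

\end{document}
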